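\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Curvature-free tangent space estimation]{Curvature-free sampling conditions for tangent space estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many manifold learning methods begin by estimating the tangent space of an $m$-dimensional manifold in $\R^n$ from $K$ random samples in a neighborhood of width $\nu$. Tyagi, Vural and Frossard showed that Principal Component Analysis (PCA) reaches accuracy $\tau$, up to a bias, when $\nu=O(n^{-1/2}m^{-1}\kappa^{-1})$ and $K$ is of order $\tau^{-2}m^2\log n$, where $\kappa$ is the largest principal curvature. We prove that, in the same model, the curvature need not restrict the width at all. A constrained quadratic fit reaches accuracy $\tau$ for every value of $\kappa$ when $\nu=O(\tau^{1/2}n^{-1/4}m^{-1}C_s^{-1/2})$, where $C_s$ bounds the third-order remainder. It uses $O(m\min\{n,m^2\})$ samples, whatever the accuracy, and it is exact for quadratic embeddings. No estimator has such a guarantee with a smaller order of samples, and the error bound is optimal up to a factor $\sqrt{\log m}$ at high accuracy. For widths up to $\sqrt m$ times the earlier one, we also give polynomial-time estimators and, for $n\ge 2m$, matching lower bounds. There, centered PCA is minimax optimal for $m\lesssim K\lesssim m^2$, and the error due to curvature can be removed once $K\gtrsim m^2$.
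\end{abstract}

\maketitle

\section{Introduction}

\noindent High-dimensional data with few degrees of freedom are commonly modeled as samples from a manifold. Algorithms such as Hessian Eigenmaps \cite{DG} and local tangent space alignment \cite{ZZ} recover this structure by assembling estimates of tangent spaces, each computed from the samples near one point. Two quantities govern such an estimate: the size of the neighborhood, or \emph{sampling width}, and the number of samples in it, or \emph{sampling density}. It is usually taken for granted that the neighborhood must be small compared with the radius of curvature.

Our purpose is to find out which conditions on these two quantities are really needed. We work in the local model of Tyagi, Vural and Frossard \cite{TVF}. An $m$-dimensional manifold $S\subset\R^n$ is a graph over its tangent space $T_PS$, with principal curvatures at $P$ bounded by $\kappa$, and the projections of the $K$ samples to $T_PS$ are uniform in $[-\nu,\nu]^m$. The main theorem of \cite{TVF} states that, with high probability, the PCA estimate satisfies
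\begin{equation}\label{eq:tvf}
\cos^2\angle(\widehat T_PS,T_PS)>\bigl(1-\tau^2-O(n^{-1}m\kappa^{-4})\bigr)^m
\quad\text{for}\quad \nu=O(n^{-1/2}m^{-1}\kappa^{-1}),\ \ K\asymp\tau^{-2}m^2\log n .
\end{equation}
When the quadratic parts of the normal coordinates are uncorrelated, the width can be raised to $O(n^{-1/3}m^{-5/6}\kappa^{-1/3})$ at the price of order $n\log n$ samples.

Local PCA has been analyzed in several other settings. Singer and Wu \cite{SW} give its asymptotics under global sampling. Kaslovsky and Meyer \cite{KM} prove finite-sample bounds for centered PCA on noisy quadratic embeddings. Little, Maggioni and Rosasco \cite{LMR} control local covariances with a number of samples nearly linear in $m$. Lim, Oberhauser and Nanda \cite{LON} obtain explicit constants for non-uniform noisy data. In all these works the tangential variance has to dominate the normal one, so the curvature limits the width.

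A second line of work fits polynomials, starting with the osculating jets of Cazals and Pouget \cite{CP}. Cheng and Chiu \cite{CC} obtain an angular error $O(\varepsilon^2)$ from order $m^2$ neighbors lying within $\varepsilon$ times the local feature size. Aamari and Levrard \cite{AL} minimize a least squares criterion jointly over a subspace and a polynomial with bounded coefficients, and prove minimax rates as the global sample size grows. Their bandwidth is below a fraction of the reach, and their constants depend on the reach and on $m$. Aizenbud and Sober \cite{AS} alternate between polynomial regression and updates of the subspace. Quadratic fits are also used in \cite{ZCS,Ps}, and \cite{CLY} treats Gaussian noise through derivatives of the density. To our knowledge, none of these works gives an error bound that is uniform in the curvature, or lower bounds with a sharp dependence on the dimensions.

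We make three contributions. First, for widths up to $\sqrt m$ times the one in \eqref{eq:tvf}, we give polynomial-time estimators that use fewer samples than \eqref{eq:tvf} and whose bias bound is smaller by a factor $m$ (Theorem \ref{thm:mod}). Second, and this is the main result, we remove the curvature from the sampling conditions (Theorem \ref{thm:main}). The admissible width then decays as $n^{-1/4}$ instead of $n^{-1/2}$, and $O(m^3)$ samples suffice for all $n$, $\kappa$ and $\tau$. Third, we prove lower bounds, valid for all estimators, that correspond to both results (Theorem \ref{thm:low}). The least squares criterion in Theorem \ref{thm:main} is that of \cite{AL} with a different constraint, and the iteration in Theorem \ref{thm:mod} is of the type used in \cite{AS}. The guarantees and the lower bounds are what is new.

Section \ref{sec:setup} describes the model, and Section \ref{sec:main} presents the estimators and the theorems. Section \ref{sec:analysis} contains the main steps of the analysis. Section \ref{sec:disc} returns to the related work and to the limits of the results, and Section \ref{sec:concl} concludes. The remaining proofs are in the appendix.

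\section{Problem Formulation}\label{sec:setup}

\subsection{Notations}
We write $N=n-m\geq1$. The Euclidean norm is $|\cdot|$, the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\pi_V$ is the orthogonal projection onto a subspace $V$. A \emph{quadratic map} is a map whose coordinates are homogeneous quadratic forms. For vectors $y_1,\dots,y_K$ we set $\|y_i\|_K=(\frac1K\sum_i|y_i|^2)^{1/2}$ and $\bar y=\frac1K\sum_iy_i$. The letters $C$ and $c$ denote positive absolute constants, sufficiently large and sufficiently small respectively, which may change from line to line. Numbered constants are absolute and fixed. The failure probability is $\delta\in(0,1/2)$.

For $m$-dimensional subspaces $V,W$ with principal angles $\theta_1,\dots,\theta_m$, we use the metrics
\[
d(V,W)=\max_j\sin\theta_j,\qquad d_F(V,W)=\Bigl(\sum_j\sin^2\theta_j\Bigr)^{1/2}.
\]
The angle in \eqref{eq:tvf} is defined by $\cos\angle(V,W)=\prod_j\cos\theta_j$. For $\tau\le1$, the bound $d\le\tau$ therefore gives $\cos^2\angle\ge(1-\tau^2)^m$, and $d_F\le\tau$ gives $\cos^2\angle\ge1-\tau^2$.

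\subsection{Framework}
The reference point $P$ is known, and we take it as the origin. The sampled part of $S$ consists of the points $O(x,f(x))$, $x\in[-\nu,\nu]^m$. Here $O$ is an unknown orthogonal matrix and $f=q+R$ is an unknown $\mathcal C^3$ map into $\R^N$ with
\begin{equation}\label{eq:model}
q_l(x)=\tfrac12x^TH_lx,\qquad \|H_l\|\le\kappa,\qquad |R_l(x)|\le C_s|x|^3,\qquad l=1,\dots,N,
\end{equation}
for symmetric matrices $H_l$. The tangent space is $T=T_PS=O(\R^m\times\{0\})$. We observe
\[
P_i=O(x_i,f(x_i)),\qquad x_1,\dots,x_K\ \text{independent and uniform on }[-\nu,\nu]^m .
\]
These are the assumptions of \cite{TVF}, where $\kappa$ is written $|\mathcal K_{max}|$. We denote the class of such manifolds by $\cS(\kappa,C_s)$. In $\cS(\infty,C_s)$ the matrices $H_l$ are arbitrary. The results involve two dimensionless quantities,
\[
\gamma=\sqrt{Nm}\,\kappa\,\nu,\qquad \rho=\sqrt N\,m^{3/2}C_s\,\nu^2,
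\]
which measure the second-order and the higher-order terms. In this notation, the precise form of \eqref{eq:tvf} in \cite[Theorem 4]{TVF} requires $\gamma,\rho=O(m^{-1/2})$, and it bounds $d_F^2$ by $\tau^2$ plus a bias term that is at least $m^2\rho^2$.

\subsection{Problem statement}
An estimator is a measurable function of $P_1,\dots,P_K$ whose values are $m$-dimensional subspaces. We ask the two questions of \cite{TVF} for arbitrary estimators.
\begin{itemize}
\item \textit{Question 1:} How large can $\nu$ be if $T$ is to be recovered with accuracy $\tau$?
\item \textit{Question 2:} How many samples does this take?
\end{itemize}
Negative answers are expressed as follows.

\begin{definition}
An error $\epsilon$ in the metric $d$ is \emph{unavoidable} on a class if, for every estimator $\widehat T$, some manifold in the class satisfies $\Prob(d(\widehat T,T)\ge\epsilon)\ge1/4$. The estimator may depend on $m,n,\nu,\kappa$ and $C_s$. The same term is used for $d_F$.
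\end{definition}

\section{Main results}\label{sec:main}

\subsection{Moderate sampling widths}
Let $V_0$ be the span of $m$ leading eigenvectors of the centered covariance matrix $\frac1K\sum_i(P_i-\bar P)(P_i-\bar P)^T$. Given $V_t$, let $\Psi:V_t\to\R^n$ be the polynomial map of degree at most two that minimizes $\|P_i-\Psi(\pi_{V_t}P_i)\|_K$, and let $V_{t+1}$ be the range of $D\Psi(0)$. We set $\widehat T_t=V_t$ if $V_1,\dots,V_t$ are uniquely defined and $m$-dimensional and $d_F(V_t,V_0)\le m^{-1/2}$. Otherwise we set $\widehat T_t=V_0$.

\begin{theorem}[Sampling at moderate widths]\label{thm:mod}
Let $S\in\cS(\kappa,C_s)$ and $\gamma,\rho\le c$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $K\ge C(m+\log(1/\delta))$, then $d_F(V_0,T)\le C\bigl(\gamma\sqrt{m\log(1/\delta)/K}+\rho\bigr)$.
\item[(ii)] If $K\ge Cm^2\log(1/\delta)$, then $d_F(\widehat T_t,T)\le C\rho+2^{-t}$ for all $t\ge0$.
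\end{enumerate}
\end{theorem}

\noindent\textbf{Interpretation of Theorem \ref{thm:mod}.}
At the width in \eqref{eq:tvf} we have $\gamma^2m=O(1)$. For fixed $\delta$, part (i) then replaces $\tau^{-2}m^2\log n$ samples by $m+\tau^{-2}$, and the bias $m\rho$ by $\rho$. Part (ii) says that order $m^2$ samples suffice for every $\tau$. The cost is one eigendecomposition and $O(\log(1/\tau))$ linear least squares problems.

\begin{remark}\label{rem:pca}
PCA cannot go beyond $\gamma=O(1)$. If $f_l(x)=\kappa|x|^2/2$ for all $l$, the population covariance is block diagonal, with tangential eigenvalues $\nu^2/3$ and a normal eigenvalue $\gamma^2\nu^2/45$. For $\gamma^2>15$ its leading eigenvector is normal to $T$, and the same holds without centering.
\end{remark}

\subsection{Arbitrary sampling widths}
For wider neighborhoods we fit a quadratic graph. Its coefficients are left free. We constrain instead the projected samples, using an absolute constant $c_0$ that is fixed after Lemma \ref{lem:emp}.

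\begin{definition}\label{def:adm}
An $m$-dimensional subspace $V$ is \emph{admissible} if the points $u_i=\pi_VP_i$ satisfy
\[
\|\langle b,u_i\rangle\|_K\le\nu|b|\qquad\text{and}\qquad\|\langle Hu_i,u_i\rangle\|_K\ge c_0\nu^2\|H\|_F
\]
for all $b\in V$ and all symmetric operators $H$ on $V$.
\end{definition}

Let $\widehat T$ be the subspace in any solution of
\begin{equation}\label{eq:ls}
\min\bigl\{\|P_i-\pi_VP_i-q'(\pi_VP_i)\|_K:\ V\text{ admissible},\ q':V\to V^\perp\text{ a quadratic map}\bigr\}.
\end{equation}
The admissible subspaces form a compact set, on which the least squares problem in $q'$ is nondegenerate. Hence the minimum is attained unless this set is empty, in which case $\widehat T$ is arbitrary. The estimator uses $m$ and $\nu$, but neither $\kappa$ nor $C_s$.

\begin{theorem}[Curvature-free sampling]\label{thm:main}
Let $\nu>0$, $S\in\cS(\infty,C_s)$ and
\[
K\ge C\bigl(m\min\{n,m^2\}+\log(1/\delta)\bigr).
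\]
Then, with probability at least $1-\delta$,
\[
d(\widehat T,T)\le C\sqrt m\,\rho=C\sqrt{n-m}\;m^2C_s\nu^2 .
\]
In particular, for any $\tau\in(0,1)$, the condition
\[
\nu\le c\,\tau^{1/2}n^{-1/4}m^{-1}C_s^{-1/2}
\]
gives $|\angle(\widehat T,T)|<\cos^{-1}\sqrt{(1-\tau^2)^m}$ with this probability. For a quadratic embedding $(C_s=0)$, we have $\widehat T=T$ with this probability at any width.
\end{theorem}

\noindent\textbf{Interpretation of Theorem \ref{thm:main}.}
The curvature appears in neither the hypotheses nor the conclusion. The width is limited only by the distance between $S$ and its second-order approximation. For fixed $m,\kappa,C_s$ and $\tau$, it is of order $n^{-1/4}$. This exceeds both the order $n^{-1/2}$ in \eqref{eq:tvf} and the order $n^{-1/3}$ obtained in \cite{TVF} for uncorrelated components. At such widths $\gamma\to\infty$, so PCA can fail by Remark \ref{rem:pca}. There is also no variance term, which is why $K$ does not depend on $\tau$.

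\subsection{Optimality of the sampling conditions}

\begin{theorem}[Lower bounds]\label{thm:low}\leavevmode
\begin{enumerate}
\item[(a)] The error $c\min\{1,\rho K^{-3/m}\}$ in $d$ is unavoidable on $\cS(0,C_s)$.
\item[(b)] If $m\le K\le cm^2$, $\gamma\le1$ and $m\kappa\nu\le3$, the error $c\gamma\sqrt{m/K}$ in $d_F$ is unavoidable on $\cS(\kappa,0)$.
\item[(c)] Let $m\ge3$, $N\ge2$ and $K\ge2$. There is $\rho_0(m,n,K)>0$ such that, for $\rho\le\rho_0$, the error $c\sqrt{m/\log K}\,\rho K^{-3/m}$ in $d$ is unavoidable on $\cS(\infty,C_s)$.
\item[(d)] If $K\le cm\min\{n,m^2\}$, there is $\epsilon_0(m,n)>0$ such that the error $\epsilon_0$ in $d$ is unavoidable on $\cS(\infty,C_s)$ for all $C_s>0$ and all $\nu>0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Interpretation of Theorem \ref{thm:low}.}
The factor $K^{-3/m}$ is of constant order when $K\le e^{O(m)}$. For fixed $\delta$, this includes the sample sizes required by Theorem \ref{thm:mod}(ii) and Theorem \ref{thm:main}. In this range, part (a) shows that accuracy $\tau\le c$ forces $\nu\le C\tau^{1/2}N^{-1/4}m^{-3/4}C_s^{-1/2}$. The exponents of $n$, $\tau$ and $C_s$ in Theorem \ref{thm:main} are therefore optimal. By part (c), its factor $\sqrt m$ cannot be reduced by more than $O(\sqrt{\log K})$. By part (d), its number of samples has the optimal order: with fewer samples, no error bound that is uniform in the curvature can tend to zero with $\rho$.

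Now suppose that $\gamma,\rho\le c$ and $m\kappa\nu\le3$. The last condition is automatic if $n\ge2m$, and it holds for all the widths allowed in the general case of \cite[Theorem 4]{TVF}. By Theorem \ref{thm:mod} and parts (a) and (b), the smallest error in $d_F$ that can be guaranteed on $\cS(\kappa,C_s)$ with probability $0.9$ is, up to absolute constants,
\[
\gamma\sqrt{m/K}+\rho\quad\text{if }Cm\le K\le cm^2,\qquad\qquad \rho\quad\text{if }Cm^2\le K\le2^m .
\]
Table \ref{tab} collects the sufficient conditions.

\begin{table}[ht]
\begin{tabular}{|l|c|c|c|}
\hline
 & Restriction on the width & Number of samples & Error\\
\hline
PCA \cite{TVF} & $\gamma,\rho\lesssim m^{-1/2}$ & $\tau^{-2}m^2\log n$ & $d_F\lesssim\tau+m\rho$\\
Theorem \ref{thm:mod}(i) & $\gamma,\rho\lesssim1$ & $m+\tau^{-2}m\gamma^2$ & $d_F\lesssim\tau+\rho$\\
Theorem \ref{thm:mod}(ii), $t\to\infty$ & $\gamma,\rho\lesssim1$ & $m^2$ & $d_F\lesssim\rho$\\
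Theorem \ref{thm:main} & none & $m\min\{n,m^2\}$ & $d\lesssim\sqrt m\,\rho$\\
\hline
\end{tabular}
\medskip
\caption{Sampling conditions at a fixed confidence level, up to absolute constants.}\label{tab}
\end{table}

\section{Analysis}\label{sec:analysis}

\subsection{Framework for the analysis}
Dividing the samples by $\nu$ replaces $(\nu,\kappa,C_s)$ by $(1,\kappa\nu,C_s\nu^2)$ and preserves $\gamma$ and $\rho$. We therefore take $\nu=1$ from now on. The estimators commute with orthogonal maps, so in the upper bounds we also take $O=I$. Let $q(x,y)=(\frac12x^TH_ly)_{l\le N}$. By \eqref{eq:model},
\begin{equation}\label{eq:basic}
\sum_l\|H_l\|^2\le\frac{\gamma^2}{m},\qquad |q(x,y)|\le\frac{\gamma}{2\sqrt m}|x||y|,\qquad |R|\le\rho\ \text{ on }[-1,1]^m .
\end{equation}
For a function $G$ on the cube, we write $\|G\|_K=\|G(x_i)\|_K$ and $\|G\|_2=(\E\,G(x)^2)^{1/2}$, with $x$ uniform. We need two facts about polynomials. Both are proved in Appendix \ref{app:poly}.

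\begin{lemma}\label{lem:poly}
\textup{(i)} If $\phi(x)=a_0+a^Tx+x^THx$ with $H$ symmetric, then
\[
\tfrac13|a|^2+\tfrac4{45}\|H\|_F^2\le\operatorname{Var}\phi\le\tfrac13|a|^2+\tfrac29\|H\|_F^2 .
\]
\textup{(ii)} If $G$ is a polynomial of degree at most four, then $|\nabla G(0)|^2\le\frac{15}4(m+4)\|G\|_2^2$.
\end{lemma}

\begin{lemma}\label{lem:emp}
\textup{(i)} If $K\ge C(m+\log(1/\delta))$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:cov}
\tfrac14I\preceq\frac1K\sum_i(x_i-\bar x)(x_i-\bar x)^T\preceq\frac1K\sum_ix_ix_i^T\preceq I .
\end{equation}
\textup{(ii)} There is an absolute constant $c_1>0$ with the following property. Let $G_\omega(x)$ be a fixed polynomial of degree at most four in $x$ and at most three in a parameter $\omega\in\R^D$. If $K\ge C(D+\log(1/\delta))$, then with probability at least $1-\delta$ we have $\|G_\omega\|_K\ge c_1\|G_\omega\|_2$ for all $\omega\in\R^D$.
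\end{lemma}

Part (ii) is an instance of the small-ball method of Koltchinskii and Mendelson \cite{KoM}. It needs no bound on $\omega$, which is essential here. We fix $c_0=c_1/4$ in Definition \ref{def:adm}.

\subsection{Accuracy of the estimation at moderate widths}
Theorem \ref{thm:mod}(i) follows from an eigenvector perturbation argument, as in \cite{TVF,KM}. Centering removes the mean of $q$, which can be of size $\gamma\sqrt m$, and leaves fluctuations of size $\gamma$. Part (ii) rests on the following contraction property, in which $\bar f$ is the mean of the vectors $f(x_i)$.

\begin{lemma}\label{lem:contr}
Let $\gamma,\rho\le c$. Assume that \eqref{eq:cov} holds, that $\|f-\bar f\|_K\le1$, and that $\|\phi\|_K\ge c_1\|\phi\|_2$ for all polynomials $\phi$ of degree at most two. If $d_F(V_t,T)\le1/(2\sqrt m)$, then $V_{t+1}$ is uniquely defined and $m$-dimensional, and
\[
d_F(V_{t+1},T)\le\tfrac12d_F(V_t,T)+C\rho .
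\]
\end{lemma}

The lemma and Theorem \ref{thm:mod} are proved in Appendices \ref{app:contr} and \ref{app:mod}.

\subsection{Accuracy of the estimation at arbitrary widths}
Suppose that the samples are close to a quadratic graph over $T$ and also to a quadratic graph over $V$. Substituting one description into the other gives a polynomial of degree four that should be small on the samples. The difficulty is that the substitution multiplies the remainder $R$ by the curvature of the second graph, which is unbounded. We avoid this by using a single normal component, scaled so that it is the difference of a coordinate on $T$ and a coordinate on $V$. Admissibility then bounds its coefficients.

Let $\mathcal W$ be the linear span of the $m$ coordinate functions and of $q_1,\dots,q_N$. Let $\mathcal G$ be the set of polynomials
\[
\phi(x)+\Phi(x)^TH\Phi(x),\qquad \deg\phi\le2,\quad H\in\R^{m\times m},\quad\Phi\in\mathcal W^m .
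\]

\begin{lemma}\label{lem:key}
Let $\rho\le1$, let $T$ and $V$ be admissible, and put $s=d(V,T)$ and $u_i=\pi_VP_i$. Suppose that a quadratic map $q':V\to V^\perp$ has residuals $R_i'=P_i-u_i-q'(u_i)$ with $\|R_i'\|_K\le\rho$. Then some $G\in\mathcal G$ satisfies
\[
|\nabla G(0)|=s^2\qquad\text{and}\qquad\|G\|_K\le(2+9/c_0)\,s\rho .
\]
\end{lemma}

\begin{proof}
We regard $x$ as a vector of $T$, and $q(x)$ and $R(x)$ as vectors of $T^\perp$. Let $\theta$ be the largest principal angle, so that $s=\sin\theta=\|\pi_V\pi_{T^\perp}\|$. Choose unit vectors $a\in T$ and $b\in V$ with $\pi_Va=b\cos\theta$ and $\pi_Tb=a\cos\theta$. The vectors
\[
v=b-a\cos\theta\in T^\perp,\qquad v'=a-b\cos\theta\in V^\perp
\]
have norm $s$, and $v\cos\theta+v'=s^2a$. Define the quadratic forms $g=\langle v,q\rangle$ on $T$ and $h=\langle v',q'\rangle$ on $V$. Then
\[
\langle v,P_i\rangle=g(x_i)+\langle v,R(x_i)\rangle,\qquad\langle v',P_i\rangle=h(u_i)+\langle v',R_i'\rangle .
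\]
Multiplying the first identity by $\cos\theta$ and adding the second, we get
\begin{equation}\label{eq:k1}
\bigl\|s^2\langle a,x_i\rangle-g(x_i)\cos\theta-h(u_i)\bigr\|_K\le2s\rho .
\end{equation}

Write $h(u)=\langle Hu,u\rangle$ with $H$ symmetric. Since $\langle v',P_i\rangle=\langle a,x_i\rangle-\langle b,u_i\rangle\cos\theta$, the first admissibility condition for $T$ and $V$ gives $\|h(u_i)\|_K\le2+s\rho\le3$. The second condition for $V$ then gives $\|H\|_F\le3/c_0$. Applying the first condition to the rows of $H$, we also have $\|Hu_i\|_K\le\|H\|_F$.

Let $\Phi(x)=\pi_V(x+q(x))$. Its coordinates in an orthonormal basis of $V$ belong to $\mathcal W$. We have $\Phi(x_i)=u_i-r_i$, where $r_i=\pi_VR(x_i)$ satisfies $|r_i|\le s\rho\le1$. Hence
\begin{equation}\label{eq:k2}
\|h(u_i)-h(\Phi(x_i))\|_K=\|2\langle Hu_i,r_i\rangle-h(r_i)\|_K\le3\|H\|_F\,s\rho\le9s\rho/c_0 .
\end{equation}
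Set $G(x)=s^2\langle a,x\rangle-g(x)\cos\theta-h(\Phi(x))$, which belongs to $\mathcal G$. As $\Phi(0)=0$, the last two terms vanish to second order at the origin, so $\nabla G(0)=s^2a$. The bound on $\|G\|_K$ follows from \eqref{eq:k1} and \eqref{eq:k2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $d\le1$, we may assume $\rho\le1$. The family $\mathcal G$ does not depend on the samples, and $\dim\mathcal W\le\min\{n,m(m+3)/2\}$. The members of $\mathcal G$ have degree at most four in $x$ and at most three in the coefficients of $(\phi,H,\Phi)$. The number of these coefficients is
\[
\tbinom{m+2}2+m^2+m\dim\mathcal W\le Cm\min\{n,m^2\}.
\]
By Lemma \ref{lem:emp}, with probability at least $1-\delta$, both \eqref{eq:cov} holds and $\|G\|_K\ge c_1\|G\|_2$ for all $G\in\mathcal G$. We work on this event.

All quadratic forms belong to $\mathcal G$, and $4/45>1/16$. By Lemma \ref{lem:poly}(i) and \eqref{eq:cov}, the subspace $T$ is therefore admissible. The pair $(T,q)$ has residual $\|R\|_K\le\rho$, so every solution of \eqref{eq:ls} has residual at most $\rho$. We apply Lemma \ref{lem:key} with $V=\widehat T$, and then Lemma \ref{lem:poly}(ii):
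\[
s^2=|\nabla G(0)|\le C\sqrt m\,\|G\|_2\le C\sqrt m\,\|G\|_K\le C\sqrt m\,s\rho .
\]
Thus $s\le C\sqrt m\,\rho$. The other assertions follow from the definition of $\rho$ and from $\cos^2\angle(\widehat T,T)\ge(1-s^2)^m$.
\end{proof}

\subsection{Analysis of the lower bounds}
Parts (a), (c) and (d) of Theorem \ref{thm:low} use Le Cam's method \cite{Ts} in the following form. Consider two random manifolds in the class. Suppose that every possible tangent space of the first is at distance at least $2\epsilon$ from every possible tangent space of the second, and that the two laws of $(P_1,\dots,P_K)$ are within $1/2$ in total variation. Then the error $\epsilon$ is unavoidable. Part (b) uses Assouad's method \cite{Ts}.

The constructions exploit the fact that the samples are unlikely to come near $P$. Put $\rho_K=c_2\rho K^{-3/m}$, with $c_2=\frac12\cdot200^{-3}$.

\begin{lemma}\label{lem:cut}
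Let $O$ be orthogonal, let $q$ be a quadratic map, and let $\widetilde R:[-1,1]^m\to\R^N$ be a smooth map with
\[
|\widetilde R_1|\le\rho_K,\qquad|(\widetilde R_2,\dots,\widetilde R_N)|\le\rho_K/\sqrt N .
\]
Then some $S\in\cS(\infty,C_s)$ has tangent space $O(\R^m\times\{0\})$, and the law of its $K$ samples is within $1/40$ in total variation of the law of $\bigl(O(x_i,q(x_i)+\widetilde R(x_i))\bigr)_{i\le K}$. If $q=0$, then $S\in\cS(0,C_s)$.
\end{lemma}

The proof is in Appendix \ref{app:cut}. In parts (c) and (d), a very large curvature lets a tiny tilt of the tangent space act as a quadratic change of the tangent coordinates. This change turns quadratic terms into cubic ones, and the cubic terms can imitate a linear term on the samples. In part (d) they range over a space of dimension of order $m\min\{N,m^2\}$, which explains the number of samples in Theorem \ref{thm:main}.

\section{Discussion}\label{sec:disc}

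\noindent Apart from \cite{TVF}, the work closest to Theorem \ref{thm:mod}(i) is \cite{KM}. It treats quadratic embeddings sampled over a ball, and it allows noise, which we do not. For a ball of radius of order $\sqrt m\,\nu$, the leading term of its noiseless bound is of order $\gamma m^{3/2}/\sqrt K$ in the worst case. In the cube model we find the order $\gamma\sqrt{m/K}$, and we show that no estimator improves on it while $K\le cm^2$.

The works closest to Theorem \ref{thm:mod}(ii) and Theorem \ref{thm:main} are \cite{CC} and \cite{AL}. They already show that quadratic fitting has an error of second order in the width, as the width tends to zero on a fixed manifold. Theorem \ref{thm:main} shows that such a bound holds at every width, with a coefficient that does not involve the curvature or the reach. Theorem \ref{thm:low} determines this coefficient up to a logarithm, and the number of samples up to a constant.

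The results have three limits. First, problem \eqref{eq:ls} is not convex, and we do not give a polynomial-time algorithm for it. Second, Theorem \ref{thm:low}(c) concerns small $\rho$. At a fixed accuracy $\tau$ and with unrestricted curvature, we only know that the dependence of the optimal width on $m$ lies between $m^{-1}$ and $m^{-3/4}$. Third, optimality refers to the class \eqref{eq:model}. Stronger assumptions on the derivatives of $R$ may allow better powers of $m$.

\section{Concluding Remarks}\label{sec:concl}

\noindent In the noiseless local model, the restriction that curvature places on the sampling width is a property of PCA and can be lifted by another estimator. Three sample sizes emerge. With order $m$ samples, centered PCA is optimal at moderate widths. With order $m^2$ samples, the curvature no longer contributes to the error at those widths. With order $m\min\{n,m^2\}$ samples, it no longer restricts the width. An efficient algorithm for the last regime and the effect of random noise remain to be studied.

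\appendix

\section{Proofs of the upper bounds}

\noindent The uniform law on a cube $[-1,1]^J$ is the image of the standard Gaussian law under a $1$-Lipschitz map. By Gaussian concentration \cite[Section 5.2]{Ve}, every $L$-Lipschitz function $F$ on the cube therefore satisfies
\begin{equation}\label{eq:conc}
\Prob(|F-\E F|>Lt)\le2e^{-ct^2}\quad(t>0),\qquad\operatorname{Var}F\le CL^2 .
\end{equation}

\subsection{Proofs of Lemmas \ref{lem:poly} and \ref{lem:emp}}\label{app:poly}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
In this proof $x_j$ is the $j$th coordinate of $x$. The functions $x_j$, $x_j^2$ and $x_jx_k$ ($j<k$) are uncorrelated, with variances $1/3$, $4/45$ and $1/9$. Hence
\[
\operatorname{Var}\phi=\tfrac13|a|^2+\tfrac4{45}\sum_jH_{jj}^2+\tfrac29\sum_{j\ne k}H_{jk}^2,
\]
which gives (i).

For (ii), expand $G=\sum_{|\alpha|\le4}G_\alpha L_\alpha$ in products of orthonormal Legendre polynomials. The derivative $\partial_jL_\alpha(0)$ vanishes unless $\alpha_j$ is odd and all other entries of $\alpha$ are even. This leaves $\alpha=e_j$, $\alpha=3e_j$ and $\alpha=e_j+2e_k$ with $k\ne j$. From $L_1(t)=\sqrt3\,t$, $L_2(t)=\frac{\sqrt5}2(3t^2-1)$ and $L_3(t)=\frac{\sqrt7}2(5t^3-3t)$, we find
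\[
\sum_\alpha(\partial_jL_\alpha(0))^2=3+\tfrac{63}4+\tfrac{15}4(m-1)=\tfrac{15}4(m+4).
\]
These sets of indices are disjoint for different $j$. The claim follows by applying the Cauchy--Schwarz inequality for each $j$ and summing.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:emp}]
(i) The vectors $(1,\sqrt3\,x_i)\in\R^{m+1}$ are independent, isotropic and sub-Gaussian with an absolute constant. By \cite[Theorem 4.6.1]{Ve}, their empirical second moment matrix is within $1/10$ of the identity in operator norm with probability at least $1-\delta$, provided that $K\ge C(m+\log(1/\delta))$. (Independent random signs make these vectors centered without changing that matrix.) Then $\frac3{10}I\preceq\frac1K\sum_ix_ix_i^T\preceq I$ and $|\bar x|^2\le1/300$, which gives \eqref{eq:cov}.

(ii) By the Carbery--Wright inequality \cite{CW}, a nonzero polynomial $G$ of degree at most four on a convex body satisfies $\Prob(|G|\le\epsilon\|G\|_2)\le C\epsilon^{1/4}$, in any dimension. Choose $c_1$ so that $\Prob(|G|\ge2c_1\|G\|_2)\ge1/2$ for all such $G$.

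Consider the sets $\{x:G_\omega(x)^2\ge t\}$. For fixed $x$, membership is decided by the sign of a polynomial of degree at most six in $(\omega,t)\in\R^{D+1}$. By Warren's theorem \cite{Wa,GJ}, any $J\ge D+1$ such polynomials have at most $(CJ/(D+1))^{D+1}$ sign patterns. The sets thus form a class of VC dimension at most $CD$. By \cite[Theorem 8.3.23]{Ve} and the bounded differences inequality, with probability at least $1-\delta$ the empirical frequency of each set differs from its probability by at most $C\sqrt{(D+\log(1/\delta))/K}\le1/4$. On this event, for every $\omega$, at least $K/4$ samples satisfy $|G_\omega(x_i)|\ge2c_1\|G_\omega\|_2$. This gives $\|G_\omega\|_K\ge c_1\|G_\omega\|_2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:contr}}\label{app:contr}

\begin{proof}
Let $\eta=d_F(V_t,T)$. The subspace $V_t$ is the graph of a matrix $Z\in\R^{N\times m}$ with $\|Z\|\le2\eta\le1$. The inner products of $P_i$ with the basis vectors $(e_j,Ze_j)$ of $V_t$ form the vector
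\[
z_i=x_i+w_i,\qquad w_i=Z^Tf(x_i).
\]
These are linear coordinates of $\pi_{V_t}P_i$, so the regression can be carried out in the variable $z$. By \eqref{eq:basic}, $|f|\le(\gamma+\rho)\sqrt m$. With $\gamma+\rho\le1$, this gives
\begin{equation}\label{eq:w}
|w_i|\le2\eta\sqrt m\qquad\text{and}\qquad|w_i|\le\gamma+\rho .
\end{equation}

For $\phi(x)=a_0+a^Tx+x^THx$, the bounds \eqref{eq:cov} and \eqref{eq:w} and Lemma \ref{lem:poly}(i) give
\[
\|\phi(z_i)-\phi(x_i)\|_K\le(\gamma+\rho)(|a|+3\|H\|_F)\le C(\gamma+\rho)\|\phi\|_2 .
\]
For small $\gamma$ and $\rho$, it follows that $\|\phi(z_i)\|_K\ge\frac12c_1\|\phi\|_2\ge c|a|$. The least squares fit of any vector-valued data $(y_i)$ is therefore unique. Its matrix of linear coefficients $\mathcal L[y_i]$ is linear in the data. Since the fit is an orthogonal projection for $\|\cdot\|_K$, we also have $\|\mathcal L[y_i]\|_F\le C\|y_i\|_K$.

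Clearly $\mathcal L[z_i]=I$ and $\mathcal L[q(z_i)]=0$. Hence
\[
L:=\mathcal L[f(x_i)]=\mathcal L\bigl[R(x_i)-2q(x_i,\bar w)-2q(x_i,w_i-\bar w)-q(w_i)\bigr].
\]
We bound the last three terms by \eqref{eq:basic}, \eqref{eq:cov} and \eqref{eq:w}:
\begin{gather*}
\|2q(x_i,\bar w)\|_K\le\Bigl(\sum_l|H_l\bar w|^2\Bigr)^{1/2}\le2\gamma\eta,\\
\|2q(x_i,w_i-\bar w)\|_K\le\gamma\|Z\|\,\|f-\bar f\|_K\le2\gamma\eta,\qquad\|q(w_i)\|_K\le\gamma\eta .
\end{gather*}
Thus $\|L\|_F\le C(\rho+\gamma\eta)\le1/2$. Since $x_i=z_i-Z^Tf(x_i)$, we have $\mathcal L[x_i]=I-Z^TL$. So $V_{t+1}$ is the graph of $L(I-Z^TL)^{-1}$, and $d_F(V_{t+1},T)\le2\|L\|_F\le\eta/2+C\rho$ for small $\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mod}}\label{app:mod}

\begin{proof}
(i) Let $\tilde q=q-\E q$. By \eqref{eq:basic}, on the cube $\tilde q$ is $\gamma$-Lipschitz and $|\tilde q|\le\gamma\sqrt m$. Lemma \ref{lem:poly}(i) gives $\E|\tilde q|^2\le\gamma^2$, and $\E[\tilde q(x)x^T]=0$ by symmetry. Consider the functions
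\[
F_1=\|\tilde q\|_K,\qquad F_2=\Bigl|\frac1K\sum_i\tilde q(x_i)\Bigr|,\qquad F_3=\Bigl\|\frac1K\sum_i\tilde q(x_i)x_i^T\Bigr\|_F
\]
on $[-1,1]^{mK}$. Computing second moments shows that their means are at most $\gamma$, $\gamma/\sqrt K$ and $\gamma\sqrt{m/K}$. Their Lipschitz constants are at most $\gamma/\sqrt K$, $\gamma/\sqrt K$ and $2\gamma\sqrt{m/K}$. By \eqref{eq:conc} and Lemma \ref{lem:emp}(i), with probability at least $1-\delta/2$ we have \eqref{eq:cov} together with
\[
F_1\le C\gamma,\qquad F_2+F_3\le C\gamma\sqrt{m\log(1/\delta)/K}.
\]

Write the centered covariance matrix as $\left(\begin{smallmatrix}A&B^T\\B&D\end{smallmatrix}\right)$, with $A$ of size $m\times m$. Then $\frac14I\preceq A\preceq I$ and $\|D\|\le\|f-\bar f\|_K^2\le(F_1+\rho)^2\le1/8$. Moreover $B=\frac1K\sum_i(\tilde q(x_i)+R(x_i))(x_i-\bar x)^T$, and $|\bar x|\le1$ by \eqref{eq:cov}. Therefore
\[
\|B\|_F\le F_3+F_2+\|R\|_K\|A\|^{1/2}\le C\gamma\sqrt{m\log(1/\delta)/K}+\rho .
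\]
Let $\Lambda$ be the diagonal matrix of the $m$ largest eigenvalues. They are at least $1/4$ by interlacing. Let $U_1$ and $U_2$ be the tangential and normal blocks of the matrix of corresponding orthonormal eigenvectors. From $U_2\Lambda=BU_1+DU_2$ we get $\frac14\|U_2\|_F\le\|B\|_F+\frac18\|U_2\|_F$. Hence $d_F(V_0,T)=\|U_2\|_F\le8\|B\|_F$.

(ii) We add the event of Lemma \ref{lem:emp}(ii) for the polynomials of degree at most two. The assumptions of Lemma \ref{lem:contr} on the samples then hold with probability at least $1-\delta$. Put $\eta_t=d_F(V_t,T)$, and let $C_1$ be at least as large as the constants in the conclusions of (i) and of Lemma \ref{lem:contr}. By (i) and the assumption on $K$, we have $\eta_0\le1/(4\sqrt m)+C_1\rho$.

Suppose first that $C_1\rho\le1/(4\sqrt m)$. By induction, all $V_t$ are well defined, with $\eta_t\le1/(2\sqrt m)$ and $\eta_t\le2^{-t}+2C_1\rho$. In particular $d_F(V_t,V_0)\le m^{-1/2}$, so $\widehat T_t=V_t$. If instead $C_1\rho>1/(4\sqrt m)$, the definition of $\widehat T_t$ gives $d_F(\widehat T_t,T)\le m^{-1/2}+\eta_0\le6C_1\rho$.
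\end{proof}

\section{Proofs of the lower bounds}

\noindent In this appendix, $x^1$ and $x^2$ denote the first two coordinates of $x$.

\subsection{Proofs of Lemma \ref{lem:cut} and Theorem \ref{thm:low}(a)}\label{app:cut}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Let $r=\sqrt m\,K^{-1/m}/100$. Take a smooth function $\chi$ with values in $[0,1]$, equal to $0$ for $|x|\le r/2$ and to $1$ for $|x|\ge r$. Let $S$ be the image under $O$ of the graph of $q+\chi\widetilde R$. Choose an orthonormal basis of the normal space in which the first normal direction has coordinates $N^{-1/2}(1,\dots,1)$. In this basis, each coordinate of $\chi\widetilde R$ is at most $2\rho_K/\sqrt N=C_s(r/2)^3$ in absolute value, and it vanishes for $|x|\le r/2$. So the remainder bound in \eqref{eq:model} holds.

The samples are modified only if some $|x_i|<r$. The ball of radius $r$ has volume at most $(2\pi e/m)^{m/2}r^m$, so this event has probability at most $(\sqrt{2\pi e}/200)^m\le1/40$.
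\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}(a)]
Let $\theta=\arctan\min\{1,\rho_K\}$. Let $O_\pm$ be the rotations by $\pm\theta$ in the plane of $e_1$ and $e_{m+1}$. Take $q=0$ and $\widetilde R^\pm(x)=(\mp x^1\tan\theta,0,\dots,0)$. For both signs, $O_\pm(x,\widetilde R^\pm(x))$ is the point obtained from $(x,0)$ by dividing the first coordinate by $\cos\theta$. Lemma \ref{lem:cut} thus gives two manifolds in $\cS(0,C_s)$ whose sample laws are within $1/20$ of each other. Their tangent spaces are at distance $\sin2\theta\ge\tan\theta$, and Le Cam's method applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}(b)}

\begin{proof}
We may assume $\kappa>0$. The condition $m\le K\le cm^2$ forces $m$ to be large. Let $k=\lfloor m/2\rfloor$ and write $x=(\xi,\zeta)$ with $\xi,\zeta\in\R^k$. If $m$ is odd, the remaining coordinate is left unchanged and is omitted from the notation.

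\smallskip
\noindent\emph{Step 1: random quadratic forms.}
Let $\varphi(\xi)\in\R^J$, $J=\binom k2$, list the products of two distinct coordinates of $\xi$. Consider the form $\sigma\langle\omega,\varphi(\xi)\rangle$, where $\omega$ is standard Gaussian. The expected operator norm of its Hessian is at most $C\sigma\sqrt m$ \cite[Section 4.4]{Ve}. We take $\sigma=c_3\kappa/\sqrt m$, with $c_3\le1$ so small that this norm is at most $\kappa/2$ with probability at least $49/50$. Let $y_1,\dots,y_N$ be independent copies of the form, each conditioned on this event, and let $y=(y_1,\dots,y_N)$.

Given $\xi_1,\dots,\xi_K$, the values of the unconditioned form have the law $\mathcal N(0,\Sigma)$, where $\Sigma_{ii'}=\sigma^2\langle\varphi(\xi_i),\varphi(\xi_{i'})\rangle$. Note that $\Sigma_{ii}\le\kappa^2m$. The vectors $Y_l=(y_l(\xi_i))_{i\le K}$ are independent and symmetric, with covariance at most $2\Sigma$. They have densities when $\Sigma$ is invertible.

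Let $D_i$ be the distance from $\varphi(\xi_i)$ to the span of the other vectors $\varphi(\xi_{i'})$, and condition on these vectors. Since $\E\varphi\varphi^T=I/9$, we have $\E D_i^2\ge(J-K)/9\ge cm^2$. The map $\varphi$ is $\sqrt{2k}$-Lipschitz on the cube, so \eqref{eq:conc} gives $\Prob(D_i<cm)\le2e^{-cm}$. As $(\Sigma^{-1})_{ii}=(\sigma D_i)^{-2}$, a union bound shows that, with probability at least $49/50$, the matrix $\Sigma$ is invertible and
\begin{equation}\label{eq:tr}
\Tr\Sigma^{-1}\le CK/(\kappa^2m).
\end{equation}

\smallskip
\noindent\emph{Step 2: the manifolds.}
Let $t=\alpha\kappa\sqrt{m/K}$, where $\alpha$ is a small absolute constant. The hypotheses give
\begin{equation}\label{eq:t}
Nkt^2\le\alpha^2,\qquad Kkt^2\le9\alpha^2,\qquad Kt\kappa\sqrt m\le9\alpha .
\end{equation}
For $\Theta\in\{-t,t\}^{N\times k}$, put $M=(I+\Theta^T\Theta)^{1/2}$ and $\widetilde M=(I+\Theta\Theta^T)^{1/2}$. The absolute row sums of $\Theta^T\Theta$ and $\Theta\Theta^T$ are at most $Nkt^2\le1/2$. By the binomial series, those of the symmetric matrices $M$, $M^{-1}$, $M^{-2}$, $\widetilde M^{-1}$ and $\widetilde M^{-2}$ are at most $2$.

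Take $f(x)=\widetilde M^{-1}y(\xi)$. Let $O$ fix $\xi$ and act on $(\zeta,f)$ by the orthogonal matrix
\[
\begin{pmatrix}M^{-1}&-\Theta^T\widetilde M^{-1}\\ \Theta M^{-1}&\widetilde M^{-1}\end{pmatrix}.
\]
This manifold belongs to $\cS(\kappa,0)$, and its tangent space $T_\Theta$ depends only on $\Theta$. Primes will mark the quantities associated with a second matrix $\Theta'$. We have
\begin{equation}\label{eq:sep}
d_F(T_\Theta,T_{\Theta'})=\|\widetilde M'^{-1}(\Theta-\Theta')M^{-1}\|_F\ge\tfrac23\|\Theta-\Theta'\|_F .
\end{equation}
A sample has the form $(\xi,z,v)$, where
\begin{gather*}
z=M^{-1}\zeta-M^{-2}\Theta^Ty,\qquad v=\Theta M^{-1}\zeta+\widetilde M^{-2}y,\\
\text{or equivalently}\qquad\zeta=M^{-1}(z+\Theta^Tv),\qquad y=v-\Theta z .
\end{gather*}
Given the $\xi_i$, the density of $(z_i,v_i)_{i\le K}$ is therefore
\[
p_\Theta=(2^{-k}\det M)^K\prod_i\mathbf 1\{\zeta_i\in[-1,1]^k\}\prod_l\psi_l(Y_l),
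\]
where $\psi_l$ is the density of $Y_l$.

\smallskip
\noindent\emph{Step 3: changing one sign.}
Let $\Theta'$ differ from $\Theta$ only in the entry $(l,j)$. We show that the two sample laws are within $1/5$ in total variation. At a total cost of $3/50$, we may fix points $\xi_i$ satisfying \eqref{eq:tr} and, in both laws, replace $\psi_l$ by the density of $\mathcal N(0,\Sigma)$. Let $\zeta_i'$ and $Y_l'$ be computed from the same observations with $\Theta'$ in place of $\Theta$. The vectors $Y_{l'}$ with $l'\ne l$ do not change. The total variation distance $\E_\Theta(1-p_{\Theta'}/p_\Theta)_+$ is thus at most
\begin{equation}\label{eq:three}
K\Bigl|\log\frac{\det M'}{\det M}\Bigr|+\sum_i\Prob_\Theta\bigl(\zeta_i'\notin[-1,1]^k\bigr)+\E_\Theta\Bigl|\log\frac{\psi_l(Y_l')}{\psi_l(Y_l)}\Bigr| .
\end{equation}

Let $|\cdot|_1$ denote the sum of the absolute values of the entries of a matrix. We have $|\Theta'^T\Theta'-\Theta^T\Theta|_1\le4kt^2$. By telescoping, the difference of the $r$th powers of these two matrices has norm at most $r2^{1-r}\cdot4kt^2$. The binomial and logarithmic series then give
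\[
|M'^{-1}-M^{-1}|_1\le16kt^2,\qquad|\log\det M'-\log\det M|\le4kt^2 .
\]
By \eqref{eq:t}, the first term of \eqref{eq:three} is at most $C\alpha^2$.

For the second term, a single sample satisfies
\[
\zeta'-\zeta=(M'^{-1}-M^{-1})M\zeta\pm2t\,v_lM'^{-1}e_j,\qquad|v_l|\le2kt+|(\widetilde M^{-2}y)_l| .
\]
Hence the coordinates of $\zeta'-\zeta$ are bounded in absolute value by numbers $\Delta_1,\dots,\Delta_k$ that do not depend on $\zeta$ and satisfy $\sum_a\Delta_a\le40kt^2+4t|(\widetilde M^{-2}y)_l|$. As $\zeta$ is uniform and independent of $y$, the point $\zeta'$ leaves the cube with probability at most $\E\sum_a\Delta_a\le C(kt^2+t\kappa\sqrt m)$. By \eqref{eq:t}, the second term is at most $C\alpha$.

For the third term, we have $Y_l'=Y_l\pm2tZ$, where $Z\in\R^K$ lists the $j$th coordinates of $z_1,\dots,z_K$. The entries of $\beta=\Theta M^{-2}e_j$ are at most $2t$ in absolute value, and $Z=Z_0-\beta_lY_l$ with
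\[
Z_0=\bigl((M^{-1}\zeta_i)_j\bigr)_{i\le K}-\sum_{l'\ne l}\beta_{l'}Y_{l'} .
\]
The vector $Z_0$ is centered and independent of $Y_l$, and its covariance is at most $I+8Nt^2\Sigma$. Write $\langle\cdot,\cdot\rangle_*$ for the inner product defined by $\Sigma^{-1}$. Then $\E|Y_l|_*^2=K$, and \eqref{eq:tr} and \eqref{eq:t} give
\[
t^2\,\E\langle Z_0,Y_l\rangle_*^2=t^2\,\E|Z_0|_*^2\le t^2\Tr\Sigma^{-1}+8NKt^4\le C\alpha^2 .
\]
The third term is at most $\E\bigl[2t|\langle Z,Y_l\rangle_*|+2t^2|Z|_*^2\bigr]\le C(\alpha+Kt^2)\le C\alpha$. Altogether the distance is at most $3/50+C\alpha\le1/5$.

\smallskip
\noindent\emph{Step 4: conclusion.}
Draw $\Theta$ uniformly. Given an estimator $\widehat T$, let $T_{\widehat\Theta}$ be a subspace of our family that is nearest to $\widehat T$ in $d_F$. By Step 3, each entry of $\widehat\Theta$ is wrong with probability at least $2/5$. Hence, with probability at least $1/4$, at least a fifth of the entries are wrong. On this event \eqref{eq:sep} gives
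\[
d_F(\widehat T,T_\Theta)\ge\tfrac12d_F(T_{\widehat\Theta},T_\Theta)\ge\tfrac23t\sqrt{Nk/5}\ge c\gamma\sqrt{m/K}.
\]
The same probability bound then holds for at least one value of $(\Theta,y)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}(c)}

\begin{proof}
Write $x=(x^1,x^2,\xi)$ with $\xi\in\R^{m-2}$, and let $Q(\xi)=3|\xi|^2/(m-2)$. By Hoeffding's inequality, the choice $\lambda=C\sqrt{(\log K)/m}$ gives $\Prob(|Q-1|>\lambda)\le1/(40K)$. Fix $\epsilon>0$ with $\epsilon^2=\min\{1,\lambda/\sqrt N\}$. The first manifold is the graph of
\[
q(x)=\bigl(\epsilon x^1x^2,\ \epsilon^{-3}Q(\xi),\ 0,\dots,0\bigr).
\]

We now describe the same surface in a rotated frame. Let $B\in\R^{m\times N}$ have the entries $B_{11}=1$ and $B_{22}=-\epsilon^2$, and zeros elsewhere. Put $O_t=\exp\bigl(t\left(\begin{smallmatrix}0&-B\\B^T&0\end{smallmatrix}\right)\bigr)$. In what follows, the terms $O(t^2)$ and the meaning of ``small $t$'' depend only on $m$, $n$ and $K$. We have
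\[
O_t^T(x,q(x))=\bigl(x+tBq(x),\ q(x)-tB^Tx\bigr)+O(t^2).
\]
Let $\Phi_t(x)\in\R^m$ be the first block of the left side. As $t\to0$, the map $\Phi_t$ tends to the identity in $\mathcal C^1([-2,2]^m)$. For small $t$ it is therefore a diffeomorphism from $(-2,2)^m$ onto a neighborhood of $[-1,1]^m$. In the frame $O_t$, a part of the surface is thus the graph over $[-1,1]^m$ of a smooth map $f_t$, and
\begin{align*}
f_t(x)-q(x)&=-t\bigl(B^Tx+Dq(x)Bq(x)\bigr)+O(t^2)\\
&=-t\bigl(x^1(1-Q(\xi))+\epsilon^2x^1(x^2)^2,\ -\epsilon^2x^2,\ 0,\dots,0\bigr)+O(t^2).
\end{align*}
Sampling from this graph produces the points $(x_i',q(x_i'))$ with $x_i'=\Phi_t^{-1}(x_i)$. By the change of variables formula, the law of $x_i'$ tends to the uniform law in total variation. For small $t$, the law of these $K$ points is thus within $1/4$ of the sample law of the first manifold.

Let $\widetilde R$ be the product of $f_t-q$ with a smooth function that takes values in $[0,1]$, equals $1$ where $|Q-1|\le\lambda$, and vanishes where $|Q-1|\ge2\lambda$. Replacing $f_t$ by $q+\widetilde R$ changes the sample law by at most $1/40$. For small $t$,
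\[
|\widetilde R_1|\le4t\lambda,\qquad|(\widetilde R_2,\dots,\widetilde R_N)|\le4t\lambda/\sqrt N .
\]
Take $t=\rho_K/(4\lambda)$, which is small when $\rho\le\rho_0(m,n,K)$. Lemma \ref{lem:cut} gives a second manifold in $\cS(\infty,C_s)$. Its sample law is within $1/4+1/20$ of that of the first, and the two tangent spaces are at distance $\sin t\ge t/2$. Le Cam's method completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}(d)}

\begin{proof}
The hypothesis forces $m\ge3$. Let $k=\lfloor(m-1)/2\rfloor$ and write $x=(x^1,\xi,\zeta)$ with $\xi,\zeta\in\R^k$. If $m$ is even, the remaining coordinate is left unchanged and is omitted from the notation. Let $Q(\xi)\in\R^{N-1}$ list $N'=\min\{N-1,k(k+1)/2\}$ distinct quadratic monomials, followed by zeros.

Consider the linear space of functions $h(\xi)-\xi^T\Gamma Q(\xi)$, where $h$ is a quadratic form and $\Gamma\in\R^{k\times(N-1)}$. A cubic monomial is the product of a variable and a quadratic monomial in at most three ways. The dimension of this space is therefore at least
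\[
k(k+1)/2+kN'/3\ge cm\min\{n,m^2\}\ge K .
\]
It follows that some $K\times K$ minor of the map evaluating these functions at $\xi_1,\dots,\xi_K$ is a nonzero polynomial in the points. Hence, for almost all $\xi_1,\dots,\xi_K$,
\begin{equation}\label{eq:onto}
(\Gamma,h)\longmapsto\bigl(h(\xi_i)-\xi_i^T\Gamma Q(\xi_i)\bigr)_{i\le K}\quad\text{maps onto }\R^K .
\end{equation}

Draw $(\Gamma,h)$ uniformly from the unit ball of its coefficient space. For $\Lambda\ge1$, let $M=(I+\Lambda^{-2}\Gamma\Gamma^T)^{1/2}$ and
\begin{align*}
\Psi(x)&=\bigl(x^1,\ \xi,\ M\zeta+\Gamma Q(\xi)\ ;\ \ \xi^TM\zeta+h(\xi),\ \Lambda Q(\xi)\bigr),\\
Ex&=\bigl(x^1,\ \xi,\ M^{-1}\zeta\ ;\ \ 0,\ -\Lambda^{-1}\Gamma^TM^{-1}\zeta\bigr).
\end{align*}
The linear map $E:\R^m\to\R^n$ is an isometry, and $E^T\Psi(x)=x$. Thus $\Psi$ parametrizes a graph over the range of $E$ by its orthogonal projection. The normal component $\Psi(x)-Ex$ is a quadratic map plus a linear map of norm $O(1/\Lambda)$, uniformly in $(\Gamma,h)$. Since $\rho_K>0$, Lemma \ref{lem:cut} applies for large $\Lambda$. It gives a random manifold $S_0\in\cS(\infty,C_s)$ whose tangent space is within $O(1/\Lambda)$ of $\R^m\times\{0\}$. Let $S_\theta$ be its image under the rotation by $\theta$ in the plane of $e_1$ and $e_{m+1}$.

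Let $\mu_\Lambda$ be the joint law on $\R^{(m+1)K}$ of the first $m+1$ coordinates of $\Psi(x_1),\dots,\Psi(x_K)$. The other coordinates equal $\Lambda Q(\xi_i)$ both before and after the rotation, so they carry no further information. Define $\mu_\infty$ in the same way with $M=I$. As $\Lambda\to\infty$, the law of $M\zeta$ tends to that of $\zeta$ in total variation, uniformly in $\Gamma$. Hence $\mu_\Lambda\to\mu_\infty$ in total variation.

We claim that $\mu_\infty$ has a density. Put $z_i=\zeta_i+\Gamma Q(\xi_i)$. The pair $(\Gamma,h)$ and the first $m$ coordinates of the $K$ points have a joint density. The $(m+1)$th coordinate of the $i$th point is $\xi_i^Tz_i+h(\xi_i)-\xi_i^T\Gamma Q(\xi_i)$. The claim follows from \eqref{eq:onto} and Fubini's theorem.

Rotations act continuously on $L^1$. We can therefore fix $\theta\in(0,\pi/2)$, depending only on $m$, $n$ and $K$, such that rotating every point by $\theta$ moves $\mu_\infty$ by at most $1/8$ in total variation. For large $\Lambda$, the sample laws of $S_0$ and $S_\theta$ are then within $1/4+1/20$ of each other, and their tangent spaces are always at distance at least $\frac12\sin\theta$. By Le Cam's method, the error $\frac14\sin\theta$ is unavoidable. This number depends on neither $C_s$ nor $\nu$. We take for $\epsilon_0$ its minimum over the finitely many values of $K$ allowed by the hypothesis.
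\end{proof}

\end{document}
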